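\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\title{Variational Gaussian Processes: An Effective Dimension View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, the number of features needed to approximate a Gaussian process posterior is governed by the effective dimension $d$ of kernel ridge regression. We determine what becomes of this principle for an arbitrary log-concave likelihood and an arbitrary Gaussian prior on a Banach space. For every $a\in(0,1]$, a single approximation with $O(d^{1+a})$ features reproduces the posterior uncertainty within a factor $O(a^{-1/2})$ in all continuous seminorms at once. This trade-off is optimal, so a linear number of features does not suffice. We also identify the effective dimension of a prior as the doubling exponent of its small balls, and deduce that sparse variational posteriors attain the general contraction rate known for exact posteriors, with no logarithmic loss.
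\end{abstract}

\section{Introduction}

Gaussian processes (GPs) serve as priors in regression, classification, density estimation and inverse problems. Much of their appeal lies in the uncertainty that the posterior attaches to every aspect of the unknown function. One user wants an interval for a point value, another a simultaneous band, and a third an error bar for a derivative.

Exact posteriors are expensive. Sparse variational methods \citep{Titsias} therefore let the data act on only $M$ linear features of the process, and leave everything else distributed as under the prior. \citet{WW} placed this construction in a Banach space, where the features can be any elements of the dual. They showed that under Gaussian noise the optimal variational mean is a Nystr\"om estimator, and proposed using Nystr\"om theory to understand the quality of variational approximations.

The central lesson of that theory is that $M$ should be about the effective dimension of the problem \citep{Rudi}. The lesson is learned from eigenvalues, which describe a Gaussian posterior completely. They do not determine the width of a credible band under a non-Gaussian posterior. This leaves the question of whether the effective dimension controls the number of features in the generality that the Banach space framework allows.

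\textbf{Contributions:} We show that it does, and find the sharp dependence. For any log-concave likelihood with effective dimension $d$, matching the posterior uncertainty within a large constant factor $\kappa$ in all seminorms takes $d^{1+\Theta(1/\kappa^2)}$ features in the worst case (Theorem~\ref{thm:main}). Nothing is assumed about smoothness, eigenvalue decay or the Banach space. A one-sided version holds for arbitrary likelihoods (Theorem~\ref{thm:any}). The number of features needed to approximate a prior is bounded on both sides by a doubling exponent (Theorem~\ref{thm:prior}). Finally, maximisers of the evidence lower bound inherit the rates of \citet{VZ} for every Gaussian prior (Theorem~\ref{thm:rate}).

\textbf{Existing work:} For Gaussian likelihoods, feature counts were obtained by \citet{Burt}, \citet{Nieman} and \citet{Xun}, and optimal low-rank updates by \citet{Spantini}. For other likelihoods, \citet{Zahm} bound the Kullback--Leibler (KL) error of the same type of approximation through gradients of the log-likelihood. \citet{LiLinde} derive finite rank approximations from small ball estimates of polynomial type, losing a logarithm in general spaces; see \citet{Mourtada} for recent work on small balls. Comparing Gaussian and log-concave norms by stochastic localisation is an idea of \citet{EldanLehec}. Its sharp forms \citep{PP,Bizeul} lose the square root of the logarithm of the ambient dimension. Like \citet{PP}, we localise a Gaussian measure conditioned on a convex body. Our comparison has a constant factor, and the number of features depends only on the effective dimension.

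\section{Gaussian Random Elements and Variational Features}

Let $E$ be a separable Banach space and $F\sim\calN(0,C)$ a Gaussian random element in $E$ with law $P$. Its Cameron--Martin space $H$ is the completion of $CE^*$ under $\|Cl\|_H^2=\E\,l(F)^2$. Fix $\xi_i\in E^*$ such that the $h_i=C\xi_i$ form an orthonormal basis of $H$. The variables $\xi_i(F)$ are independent standard Gaussians, and $\pi_Jf=\sum_{i\le J}\xi_i(f)h_i$ converges to $f$ both $P$-almost surely and in $L^1(P)$ \citep{Bogachev}. We write $\lesssim$ for inequality up to a universal constant, and $c,c_0,c_1,\dots$ for positive universal constants.

Features are tuples $L=(L_1,\dots,L_M)$ in $E^*$. Only their span matters, so we take them orthonormal in $L^2(P)$. Put
\[
Tf=\sum_{m=1}^M L_m(f)\,CL_m,\qquad Rf=f-Tf .
\]
Then $TF=\E[F\mid LF]$ is independent of the residual $RF$. The variational family $\calQ_L$ consists of the measures
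\[
Q(A)=\int_{\R^M}\PP(F\in A\mid LF=u)\,dQ^L(u).
\]
As in \citet{Hensman}, the feature law $Q^L$ is unrestricted. Under every $Q\in\calQ_L$, the residual $Rf$ has its prior law and is independent of $Tf$. Let $\calQ_M$ be the union of these families over all choices of at most $M$ features.

For a continuous seminorm $q$ on $E$, define the \emph{spread} of a probability measure $Q$ by
\[
s_Q(q)=\iint q(f-f')\,dQ(f)\,dQ(f').
\]
If $Q$ has mean $m_Q$, this is within a factor two of $\int q(f-m_Q)\,dQ$. The choice $q(f)=|f(x)|$ measures a pointwise interval, and the supremum norm measures a simultaneous band. By Jensen's inequality, every $Q\in\calQ_L$ and $f_0\in E$ satisfy
\begin{equation}\label{eq:floor}
s_Q(q)\ge \E\,q(RF),\qquad \int q(f-f_0)\,dQ(f)\ge\E\,q(RF).
\end{equation}
The residual is thus a floor on the reported uncertainty, which no choice of $Q^L$ can lower.

\section{Effective Dimension of a Posterior}\label{sec:post}

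Call a posterior $\Pi$ \emph{log-concave} if the likelihood $d\Pi/dP$ is a log-concave Borel function on $E$. Such a likelihood cannot increase the variance of a linear functional. Its \emph{effective dimension} is the total relative reduction in variance,
\[
d_\Pi=\sum_i\big(1-\Var_\Pi\xi_i\big).
\]
This is the trace of a nonnegative quadratic form, so it does not depend on the basis.

\subsection{Example: Regression and Classification}

Suppose that $D_1,\dots,D_N\in E^*$ are observed with Gaussian noise of variance $\sigma^2$, and let $C_{DD}$ be their prior covariance matrix. Then
\[
d_\Pi=\tr\big(C_{DD}(C_{DD}+\sigma^2I)^{-1}\big),
\]
the effective dimension of kernel ridge regression. If instead each observation has a smooth convex negative log-likelihood with second derivative at most $\sigma^{-2}$, the Cram\'er--Rao inequality gives the same expression as an upper bound. Logistic classification corresponds to $\sigma^2=4$.

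\subsection{Matching the Posterior in Every Seminorm}

Write $Q_{\Pi,L}$ for the member of $\calQ_L$ under which the features have their exact posterior law. In Gaussian regression, at most $2d_\Pi$ eigendirections have their variance more than halved, and using these as features matches all spreads up to a constant. The general answer is different.

\begin{theorem}\label{thm:main}
For a log-concave posterior $\Pi$, put $d=1+d_\Pi$.
\begin{enumerate}
\item Suppose $d<\infty$, and let $a\in(0,1]$ and $\eta>0$. There are $M\lesssim d^{1+a}$ features in $E^*$ such that $Q=Q_{\Pi,L}$ satisfies, for every continuous seminorm $q$,
\[
\tfrac12 s_\Pi(q)\le s_Q(q)\lesssim a^{-1/2}s_\Pi(q),\qquad q(m_Q-m_\Pi)\le\eta\,s_\Pi(q).
\]
\item For every $\kappa\ge1$ there are log-concave posteriors on spaces $C(\mathcal X,\R)$, with $d$ arbitrarily large, such that $s_Q(\|\cdot\|_\infty)>\kappa\,s_\Pi(\|\cdot\|_\infty)$ for all $Q\in\calQ_M$ with $M\le d^{1+c/\kappa^2}$.
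\end{enumerate}
\end{theorem}

For a general likelihood, the floor \eqref{eq:floor} can still be brought down to the level of the true uncertainty. The information gain takes the place of the effective dimension.

\begin{theorem}\label{thm:any}
Let $\Pi$ be any probability measure with $d=1+KL(\Pi,P)<\infty$, and let $a\in(0,1]$. There are $M\lesssim d^{1+a}$ features such that, for every continuous seminorm $q$,
\begin{equation}\label{eq:res}
\E\,q(RF)\lesssim a^{-1/2}s_\Pi(q).
\end{equation}
\end{theorem}

Both results are proved in Section~\ref{sup:post} of the Supplement.

\subsection{The Problem with Gaussian Feature Laws}

Theorem~\ref{thm:main} would be false for Gaussian $Q^L$, whatever the number of features. Let $\Pi$ be the standard Gaussian measure on $\R^J$ conditioned on $[-1,1]^J$. A Gaussian $Q$ with $s_Q(|l|)\ge s_\Pi(|l|)/2$ for all linear $l$ has covariance at least $cI$. Hence $s_Q(\|\cdot\|_\infty)\gtrsim\sqrt{\log J}$, whereas $s_\Pi(\|\cdot\|_\infty)\le2$.

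\section{Effective Dimension of a Prior}\label{sec:prior}

Before any data arrive, one may ask how many features describe $F$ to accuracy $\varepsilon$ in the norm of $E$. The relevant quantity is the \emph{doubling exponent}
\[
d(\varepsilon)=1+\log\frac{\PP(\|F\|\le2\varepsilon)}{\PP(\|F\|\le\varepsilon)} .
\]
It is at most $1-\log\PP(\|F\|\le\varepsilon)$, and it can be far smaller. For a prior of rank $k$ it never exceeds $1+k\log2$, while the small ball exponent diverges.

\begin{theorem}\label{thm:prior}
Let $\varepsilon>0$.
\begin{enumerate}
\item For every $a\in(0,1]$ there are $M\lesssim d(\varepsilon)^{1+a}$ features with $\E\|RF\|\lesssim a^{-1/2}\varepsilon$.
\item If a subspace $W\subset E$ of dimension $M$ satisfies $\E\dist(F,W)\le\varepsilon/4$, then $d(\varepsilon)\le3M+2$.
\end{enumerate}
\end{theorem}

The second part applies to the Nystr\"om subspace spanned by the $CL_m$. By \eqref{eq:floor}, no variational distribution with fewer than $(d(\varepsilon)-2)/3$ features lies within mean distance $\varepsilon/4$ of any function.

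We next consider approximations trained in the usual way. Let $Y_1,\dots,Y_N$ be independent with density $p_{f_0}$, from a jointly measurable family of positive densities satisfying
\begin{equation}\label{eq:model}
KL(p_f,p_g)\le\|f-g\|^2\qquad(f,g\in E).
\end{equation}
After rescaling the norm, this covers density estimation with $p_f\propto e^f$, logistic classification, and Gaussian regression through a Lipschitz forward map. Log-concavity is not required. The evidence lower bound is $\mathcal L(Q)=\int\sum_n\log p_f(Y_n)\,dQ-KL(Q,P)$. The contraction rate of \citet{VZ} for the exact posterior is any $\varepsilon$ such that
\begin{equation}\label{eq:conc}
\inf_{h\in H:\,\|h-f_0\|<\varepsilon}\|h\|_H^2-\log\PP(\|F\|<\varepsilon)\le N\varepsilon^2 .
\end{equation}
Let $\operatorname{Hel}(f,g)=\|\sqrt{p_f}-\sqrt{p_g}\|_2$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:model}, \eqref{eq:conc} and $N\varepsilon^2\ge1$. Let $a\in(0,1]$ and $M\ge c_1d(\varepsilon)^{1+a}$. If $\widehat Q$ is measurable in the data and maximises $\mathcal L$ over $\calQ_M$ to within $N\varepsilon^2$, then for all $r>20$,
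\[
\E\,\widehat Q\big(f:\operatorname{Hel}(f,f_0)>r\varepsilon\big)\lesssim\frac1{a r^2}.
\]
\end{theorem}

In particular, $O((N\varepsilon^2)^{1+a})$ features always suffice. The proofs are in Section~\ref{sup:prior} of the Supplement.

\section{Geometric View of Inducing Features}\label{sec:geo}

Conditioning a Gaussian measure on features amounts to passing to a subspace. All the upper bounds above come from one statement about subspaces of $\R^J$. Let $\gamma$ be the standard Gaussian measure and $G\sim\gamma$. For a subspace $V$, let $\gamma_V$ be its standard Gaussian measure and $P_V$ the orthogonal projection. A \emph{weight} is an even log-concave function $w:\R^J\to[0,1]$ with $w(0)=1$ and $\int w\,d\gamma>0$.

\begin{theorem}\label{thm:geo}
Let $q$ be a seminorm on $\R^J$ and $w$ a weight that vanishes where $q>1$. Suppose that $n\ge1$ and
\[
\int w(x/2)\,d\gamma(x)\le e^{n}\int w(x)\,d\gamma(x).
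\]
For every $a\in(0,1]$ there is a subspace $V$ with $\codim V\lesssim n^{1+a}$ and $\E\,q(P_VG)\lesssim a^{-1/2}$.
\end{theorem}

The proof, in Section~\ref{sup:geo} of the Supplement, has two parts. First, small doubling yields a section of codimension $O(n)$ on which $w$ has mass $e^{-O(n)}$. This uses the slicing theorem and an entropy jump inequality. Further sections make the covariance nearly the identity.

Second, we observe a sample from the section through Gaussian noise. A data processing inequality for matrix entropy shows that, with high probability, a weak observation cannot reveal any direction of reduced variance. This holds up to a signal-to-noise ratio of order $a$, whatever $n$ and $J$ are. Until then the conditional mean moves almost like a Brownian motion, which gives the bound on $q(P_VG)$.

\section{Conclusion}

The effective dimension controls sparse approximation for all log-concave likelihoods and all seminorms, at the price of a small and unavoidable increase in the exponent. The results concern what the variational family can achieve. The constants are large, we give no efficient algorithm for the features, and the approximation in Theorem~\ref{thm:main} need not maximise the evidence lower bound. For the maximiser, our guarantee is the contraction rate of Theorem~\ref{thm:rate}.

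\newpage
\appendix
\begin{center}\textbf{\Large Supplement}\end{center}

We use the following known results. A law on $\R^J$ is \emph{$v$-regular} if its density is $e^{-|x|^2/(2v)}$ times a log-concave function. Differential entropy is denoted by $\mathrm h$.

\begin{itemize}
\item[(F1)] Decreasing the covariance of a centred Gaussian element increases the probability of each closed symmetric convex set, and translating such a set decreases its probability (Anderson's inequalities). Also $\E q(F)^2\le4(\E q(F))^2$, by the Gaussian Poincar\'e inequality \citep{Bogachev}. If $\E q(F)>0$, then $\PP(q(F)\le t\,\E q(F))\lesssim t$ \citep{Latala}.

\item[(F2)] Marginals of $v$-regular laws are $v$-regular, and the parameters add under independent sums. A $v$-regular law has Poincar\'e constant at most $v$, and so covariance at most $vI$ \citep{BL}. It is the image of $\gamma$ under a $\sqrt v$-Lipschitz map \citep{Caffarelli}.

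\item[(F3)] If $X$ is even and $1$-regular, then $\E\Phi(X)\le\E\Phi(G)$ for convex $\Phi$ \citep{Harge}, and $\Var|X|^2\le2\E|X|^2$ \citep{CFM}.

\item[(F4)] An even log-concave density $p$ on $\R^k$ with covariance $\Sigma$ satisfies $(2\pi e)^{-k/2}\le p(0)\sqrt{\det\Sigma}\le c_2^k$, where $c_2\ge1$. The lower bound holds because Gaussians maximise entropy. The upper bound is the slicing theorem \citep{KL} in the functional form of \citet{Ball}.

\item[(F5)] If $X,X'$ are independent copies of an isotropic log-concave vector with Poincar\'e constant at most $v$, then $\mathrm h(G)-\mathrm h(X)\le8v\,[\mathrm h((X+X')/\sqrt2)-\mathrm h(X)]$ \citep[Theorem 1]{BN}.
\end{itemize}

For a weight $w$, let $\nu_w\propto w\gamma$ be the associated probability measure and put $g_w(s)=\log\int w(e^{-s}x)\,d\gamma(x)$. This function is nondecreasing. Substituting $x=e^sy$ and differentiating gives $g_w'(s)=J-\E|X|^2$ and $g_w''(s)=\Var|X|^2-2\E|X|^2$, where $X\sim\nu_{w(e^{-s}\cdot)}$. So $g_w$ is concave by (F3), and
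\begin{equation}\label{eq:B}
g_w(\log2)-g_w(0)\le(\log2)\tr(I-\Cov\nu_w)\le g_w(0)-g_w(-\log2)=:\Delta(w).
\end{equation}

\section{Proofs of Section \ref{sec:post}: Effective Dimension of a Posterior}\label{sup:post}

This section and the next use Theorem~\ref{thm:geo}, which is proved independently in Section~\ref{sup:geo}.

\begin{proof}[Proof of Theorem~\ref{thm:any} and of Theorem~\ref{thm:main}, part 1]
We first establish \eqref{eq:res} under either set of hypotheses. Throughout, $f,f'$ are independent with law $\Pi\ll P$.

\emph{Step 1: one seminorm.} Fix $q$ with $s_\Pi(q)\le1$. By Markov's inequality, $q(f-f')<3$ with probability at least $2/3$. Since $\pi_Jf\to f$ almost surely, we can choose $J$ such that
\[
\PP\big(q(\pi_Jf-\pi_Jf')\le3\big)\ge\tfrac12,\qquad\E\,q(F-\pi_JF)\le1 .
\]
Put $Z=(\xi_i(f-f')/\sqrt2)_{i\le J}$, $q_J(x)=q(\sum_ix_ih_i)$ and $K=\{q_J\le3\}$. Then $\PP(Z\in K)\ge1/2$.

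If $\Pi$ is log-concave, Pr\'ekopa's theorem shows that $(\xi_i(f))_{i\le J}$ is $1$-regular. Hence $Z\sim\nu_{w_0}$ for a weight $w_0$, and $\tr(I-\Cov Z)\le d_\Pi$. For $w=w_01_K$, \eqref{eq:B} gives
\[
g_w(\log2)-g_w(0)\le g_{w_0}(\log2)-g_{w_0}(0)+\log2\le d .
\]
In the setting of Theorem~\ref{thm:any}, take $w=1_K$. Data processing gives
\[
\tfrac12\log(1/\gamma(K))-\log2\le KL(\operatorname{law}Z,\gamma)\le2KL(\Pi,P),
\]
so $g_w(\log2)-g_w(0)\le\log(1/\gamma(K))\le4d$.

For a bounded operator $A$ on $H$, put $F_A=\sum_i\xi_i(F)Ah_i$. By covariance domination this series converges in $L^1$, and $\E q(F_A)$ is monotone in $AA^*$. In both cases, Theorem~\ref{thm:geo} applied to $q_J/3$ gives an orthogonal projection $S$ on $H$ with
\begin{equation}\label{eq:one}
\tr S\le M_0,\qquad\E\,q(F_{I-S})\lesssim a^{-1/2}.
\end{equation}
Here $M_0\lesssim d^{1+a}$ does not depend on $q$.

\emph{Step 2: all seminorms.} The set $\{S:0\preceq S\preceq I,\ \tr S\le M_0\}$ is convex, and it is compact and metrisable in the weak operator topology. The continuous seminorms with $s_\Pi(q)\le1$ form a convex set. The function
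\[
(S,q)\mapsto\E\,q(F_{I-S})=\sup_J\E\,q\Big(\sum_{i\le J}\xi_i(F)(I-S)h_i\Big)
\]
is affine in $q$ and convex in $S$. It is lower semicontinuous in $S$, by Fatou's lemma and the weak lower semicontinuity of $q$. Under these conditions $\min_S\sup_q=\sup_q\min_S$ \citep{Fan}. So a single operator $S$ satisfies \eqref{eq:one} for all these $q$.

Let $W$ be spanned by the eigenvectors of $S$ with eigenvalue above $1/2$. Then $\dim W\le2M_0$ and $I-P_W\preceq4(I-S)^2$. By homogeneity,
\begin{equation}\label{eq:all}
\E\,q(F_{I-P_W})\lesssim a^{-1/2}s_\Pi(q)\quad\text{for all }q.
\end{equation}
This remains true if $W$ is enlarged.

\emph{Step 3: features in $E^*$.} The law of $(f-f')/\sqrt2$ is absolutely continuous with respect to $P$. So there is $\delta_\Pi>0$ such that every set of probability at least $1/2$ under this law has $P$-measure at least $\delta_\Pi$. Apply this to $\{q\le2s_\Pi(q)\}$ and use (F1) to get
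\begin{equation}\label{eq:crude}
\E\,q(F)\lesssim s_\Pi(q)/\delta_\Pi\quad\text{for all }q.
\end{equation}
As $CE^*$ is dense in $H$, for any $\eta'>0$ there is $W'\subset CE^*$ with $\dim W'=\dim W$ and $\|P_W-P_{W'}\|\le\eta'$. Choose features such that the $CL_m$ span $W'$. Then $RF=F_{I-P_{W'}}$, so
\[
\E\,q(RF)\le\E\,q(F_{I-P_W})+\eta'\,\E\,q(F).
\]
Taking $\eta'\le\delta_\Pi$ proves \eqref{eq:res}, and with it Theorem~\ref{thm:any}.

\emph{Step 4: spreads.} From now on $\Pi$ is log-concave. Apply (F3) to $Z$ and let $J\to\infty$. Fatou's lemma gives $s_\Pi(q)\le s_P(q)$ for all $q$, and $\Var_\Pi l\le\Var_Pl$ for $l\in E^*$. For $Q=Q_{\Pi,L}$ we therefore have
\[
s_\Pi(q\circ T)=s_Q(q\circ T),\qquad s_\Pi(q\circ R)\le s_P(q\circ R)=s_Q(q\circ R)=\sqrt2\,\E q(RF).
\]
By independence and Jensen's inequality, $s_Q(q\circ T)$ and $s_Q(q\circ R)$ are each at most $s_Q(q)$. Hence $s_\Pi(q)\le2s_Q(q)$. In the other direction, \eqref{eq:res} gives
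\[
s_Q(q)\le s_\Pi(q\circ T)+s_P(q\circ R)\le s_\Pi(q)+2s_P(q\circ R)\lesssim a^{-1/2}s_\Pi(q).
\]

\emph{Step 5: the mean.} Since $s_\Pi(\|\cdot\|)<\infty$, the mean $m_\Pi$ exists. If $l_k\in E^*$ tend to zero in $L^2(P)$, they tend to zero in $\Pi$-probability and $\Var_\Pi l_k\to0$. So $l_k(m_\Pi)\to0$, which shows $m_\Pi\in H$. Add $m_\Pi$ to $W$ before Step 3. Then $m_Q=Tm_\Pi=P_{W'}m_\Pi$, and so $\|m_Q-m_\Pi\|_H\le\eta'\|m_\Pi\|_H$. Every $h\in H$ satisfies $q(h)\le\sqrt{\pi/2}\,\|h\|_H\E q(F)$. By \eqref{eq:crude}, the bound on the mean holds once $\eta'$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\mathcal X=\{1,\dots,J\}$ and $P=\gamma$, with $J$ large. With at most $J/2$ features, $R$ is an orthogonal projection of rank at least $J/2$. Put $v_i=Re_i$. Since $|v_i|\le1$ and $\sum_i|v_i|^2\ge J/2$, at least $J/3$ indices have $|v_i|\ge1/2$. For two such indices, $|v_i-v_j|\le1/2$ forces $\langle v_i,v_j\rangle\ge1/8$. As $\sum_j\langle v_i,v_j\rangle^2\le1$, this occurs for at most $64$ values of $j$ for each $i$. So at least $J/192$ of the $v_i$ are $1/2$-separated. Sudakov's inequality gives $\E\|RF\|_\infty\ge c_3\sqrt{\log J}$, where we may take $c_3\le1$.

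Let $\Pi$ be $\gamma$ conditioned on $[-b,b]^J$, with $b=c_3\sqrt{\log J}/(3\kappa)$. Then $s_\Pi(\|\cdot\|_\infty)\le2b$, while $s_Q(\|\cdot\|_\infty)\ge3\kappa b$ by \eqref{eq:floor}. Conditioning a standard Gaussian variable on $[-b,b]$ reduces its variance by an amount of order $be^{-b^2/2}$ when $b\ge1$. Hence $d=J^{1-\zeta+o(1)}$, with $\zeta=c_3^2/(18\kappa^2)$. Thus $d\to\infty$ and $d^{1+\zeta}\le J/2$ for large $J$.
\end{proof}

\section{Proofs of Section \ref{sec:prior}: Effective Dimension of a Prior}\label{sup:prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Anderson's inequality and the portmanteau theorem give $\PP(\|\pi_JF\|\le t)\to\PP(\|F\|\le t)$ for each $t>0$. Take $J$ large, $q(x)=\|\sum_{i\le J}x_ih_i\|/\varepsilon$ and $w=1_{\{q\le1\}}$. Then $\E\|F-\pi_JF\|\le\varepsilon$, and Theorem~\ref{thm:geo} applies with $n=d(\varepsilon)$. The features $\sum_iu_i\xi_i$, for $u$ in an orthonormal basis of $V^\perp$, prove the first part.

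For the second part, $A=\{\dist(\cdot,W)\le\varepsilon/2\}$ has probability at least $1/2$. Closed symmetric convex sets are positively correlated under $P$ \citep{Royen}, so
\[
\PP(\|F\|\le2\varepsilon)\le2\,\PP(\|F\|\le2\varepsilon,\ F\in A).
\]
The ball of radius $5\varepsilon/2$ in $W$ has an $\varepsilon/2$-net of size at most $11^M$. So the set on the right is covered by $11^M$ balls of radius $\varepsilon$, each of probability at most $\PP(\|F\|\le\varepsilon)$. Hence $d(\varepsilon)\le1+\log2+M\log11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We follow the prior mass and testing approach of \citet{ZG}, with Theorem~\ref{thm:prior} supplying the candidate distribution. Put $\Lambda_f=\prod_n(p_f/p_{f_0})(Y_n)$ and $\mathcal J(Q)=KL(Q,P)-\int\log\Lambda_f\,dQ$. This differs from $-\mathcal L(Q)$ by a term independent of $Q$.

Take the features of Theorem~\ref{thm:prior}. Choose $h=Cl$, with $l\in E^*$, such that $\|h-f_0\|<\varepsilon$ and $\|h\|_H^2$ is within one of the infimum in \eqref{eq:conc}. Let $Q_0$ be the law of $h+F$ given $\|TF\|\le\varepsilon$. By the Cameron--Martin formula,
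\[
\frac{dQ_0}{dP}(f)=\frac{1\{\|T(f-h)\|\le\varepsilon\}\,e^{l(f)-\|h\|_H^2/2}}{\PP(\|TF\|\le\varepsilon)} .
\]
This depends only on $Lf$ and $l(f)$, so $Q_0\in\calQ_M$ for a suitable $c_1$. By symmetry and (F1),
\[
KL(Q_0,P)=\tfrac12\|h\|_H^2-\log\PP(\|TF\|\le\varepsilon)\le2N\varepsilon^2.
\]
Also $\int\|f-f_0\|^2dQ_0\le\E(2\varepsilon+\|RF\|)^2\lesssim\varepsilon^2/a$. Thus \eqref{eq:model} gives $\E\mathcal J(Q_0)\lesssim N\varepsilon^2/a$.

Let $\lambda=r^2N\varepsilon^2/400>1$ and $A=\{f:\operatorname{Hel}(f,f_0)>r\varepsilon\}$. By Theorem 2.1 of \citet{VZ}, applied at the origin, there is a set $B$ with $P(B^c)\le e^{-\lambda}$ that is covered by $e^{6\lambda}$ balls of radius $3\varepsilon$. Since $\operatorname{Hel}(f,g)\le\|f-g\|$, the set $A\cap B$ is covered by as many Hellinger balls of radius $6\varepsilon$ centred in $A$. The Le Cam--Birg\'e theorem gives a non-randomised test of $f_0$ against each ball with both errors at most $2e^{-Nr^2\varepsilon^2/8}=2e^{-50\lambda}$ \citep[Appendix D]{GV}. Their maximum $\psi$ satisfies
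\[
\E\psi\le e^{-\lambda},\qquad\E\Big[(1-\psi)\int_A\Lambda_f\,dP\Big]\le2e^{-\lambda}.
\]
The Donsker--Varadhan inequality, applied to $\lambda(1-\psi)1_A+\log\Lambda_f$, gives
\[
\lambda(1-\psi)\widehat Q(A)\le\mathcal J(\widehat Q)+\log\Big(\int\Lambda_f\,dP+e^\lambda(1-\psi)\int_A\Lambda_f\,dP\Big).
\]
Now use $\mathcal J(\widehat Q)\le\mathcal J(Q_0)+N\varepsilon^2$ and take expectations. By Jensen's inequality,
\[
\E\widehat Q(A)\le e^{-\lambda}+\frac{\E\mathcal J(Q_0)+N\varepsilon^2+\log3}{\lambda}\lesssim\frac1{ar^2}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:geo}: Geometric View of Inducing Features}\label{sup:geo}

\subsection*{Small doubling gives a large section}

\begin{lemma}\label{lem:section}
For every weight $w$ there is a subspace $V$ with
\[
\codim V-\log\int_Vw\,d\gamma_V\lesssim\Delta(w).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(w)$, $\mathcal I(V)=\int_Vw\,d\gamma_V$ and $\beta=2\log(c_2\sqrt{4\pi e})$. The origin is interior to the support of $w$, so $\mathcal I$ is continuous on each Grassmannian. Choose $V$ to maximise $\log\mathcal I(V)-\beta\codim V$. Put $W=V^\perp$ and $k=\dim W$.

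\emph{The codimension.} For a subspace $U$, the marginal of $\nu_w$ on $U$ has an even log-concave density $p_U$, with
\begin{equation}\label{eq:zero}
p_U(0)=(2\pi)^{-\dim U/2}\,\mathcal I(U^\perp)/\mathcal I(\R^J).
\end{equation}
Let $W'\subset W$ be spanned by those eigenvectors of the covariance of $p_W$ whose eigenvalues are below $1/2$, and put $k'=\dim W'$. By \eqref{eq:B}, $k'\le2\tr(I-\Cov\nu_w)\le4\Delta$. The other $k-k'$ eigenvalues are at least $1/2$. Maximality of $V$, \eqref{eq:zero} and (F4) therefore give
\[
e^{\beta(k-k')}\le\frac{\mathcal I(V)}{\mathcal I(W'^\perp)}=(2\pi)^{(k-k')/2}\frac{p_W(0)}{p_{W'}(0)}\le(4\pi)^{(k-k')/2}c_2^k(2\pi e)^{k'/2}\le e^{\beta k/2}.
\]
Hence $k\le2k'\le8\Delta$. If $V=\{0\}$ we are done.

\emph{Doubling of the section.} Let $w_1=w|_V$ and $\Delta_1=\Delta(w_1)$. Write $p=p_W$, and let $\tilde p$ be the corresponding density for the weight $w(2\,\cdot)$. Since $w(2x)\le w(x)$, we have $\tilde p\le e^\Delta p$. Log-concavity and evenness give $\tilde p\le\tilde p(0)$ and $\sqrt{p(0)p(x)}\le p(x/2)$. So
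\[
1=\int\tilde p\le\sqrt{\tilde p(0)e^\Delta}\int\sqrt p\le2^k\sqrt{e^\Delta\tilde p(0)/p(0)} .
\]
By \eqref{eq:zero}, $p(0)/\tilde p(0)=e^{\Delta_1-\Delta}$. It follows that $\Delta_1\le2\Delta+k\log4\le14\Delta$.

\emph{Mass of the section.} We now work in $V$. Let $X,X'$ be independent with law $\nu_{w_1}$ and covariance $\Sigma$. Put $Y=(X+X')/\sqrt2$ and $g=g_{w_1}$, and write $\mathrm D(\cdot)$ for the KL divergence of a law from $\gamma_V$.

For a unit vector $u\in V$, maximality gives $\mathcal I(V\cap u^\perp)\le e^\beta\mathcal I(V)$. So the density of $\langle X,u\rangle$ at zero is at most $e^\beta/\sqrt{2\pi}$. By (F4), $\Sigma\succeq c_0I$ with $c_0=e^{-2\beta-1}$. By (F2), $\Sigma^{-1/2}X$ then has Poincar\'e constant at most $1/c_0$.

We have $\mathrm D(X)=\E\log w_1(X)-g(0)$. The Donsker--Varadhan inequality and log-concavity give
\[
\mathrm D(Y)\ge\E\log w_1(Y/\sqrt2)-g(\log\sqrt2)\ge\E\log w_1(X)-g(\log2).
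\]
Since $X$ and $Y$ have the same covariance, \eqref{eq:B} yields $\mathrm h(Y)-\mathrm h(X)=\mathrm D(X)-\mathrm D(Y)\le\Delta_1$. By (F5) and \eqref{eq:B},
\[
\mathrm D(X)=\mathrm h(\calN(0,\Sigma))-\mathrm h(X)+\tfrac12\tr(\Sigma-I-\log\Sigma)\le\frac{8\Delta_1}{c_0}+\frac{\tr(I-\Sigma)}{2c_0}\le\frac{9\Delta_1}{c_0}.
\]
Finally, $w_1(x/2)\ge\sqrt{w_1(x)}$, so $e^{\Delta_1}\ge e^{g(\log2)-g(0)}\ge\E\,w_1(X)^{-1/2}$. By Jensen's inequality, $-\E\log w_1(X)\le2\Delta_1$. Therefore
\[
-\log\mathcal I(V)=\mathrm D(X)-\E\log w_1(X)\lesssim\Delta.\qedhere
\]
\end{proof}

\subsection*{A weak observation cannot reveal a rare direction}

The next proof combines the matrix logarithmic Sobolev inequality \citep[see][]{GJL} with the backward heat flow argument of \citet{CCSW}. We derive the forms we need.

\begin{lemma}\label{lem:matrix}
Let $\Theta$ be $2$-regular, $t\in(0,1)$ and $Y=\Theta+\sqrt{(1-t)/t}\,G$, with $G$ independent of $\Theta$. Let $S=S(\Theta)$ be an $m\times m$ matrix with $0\preceq S\preceq I$ and $\E S\preceq\delta I$. For $\alpha\in[e\delta,1]$,
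\[
\PP\big(\|\E[S\mid Y]\|>\alpha\big)\le m\,(e\delta/\alpha)^{\alpha/(2t)} .
\]
\end{lemma}

\begin{proof}
For a bounded random positive semidefinite matrix $\sigma$, put
\[
\Ent\sigma=\E\tr(\sigma\log\sigma)-\tr(\E\sigma\log\E\sigma).
\]
We first show that, when $\sigma$ is a function of $Y$,
\begin{equation}\label{eq:sdpi}
\Ent\E[\sigma\mid\Theta]\le2t\,\Ent\sigma .
\end{equation}
By adding a multiple of $I$ and letting it tend to zero, we may assume that $\sigma$ is uniformly positive definite.

The second derivative of $\tr(A\log A)$ in the symmetric direction $U$ is
\[
\mathfrak q(A;U)=\int_0^\infty\tr\big[U(A+r)^{-1}U(A+r)^{-1}\big]\,dr .
\]
It is a nonnegative quadratic form in $U$, and it is jointly convex in $(A,U)$ \citep[Theorem 3]{Lieb}. For a matrix-valued function $\rho$, put $\mathfrak J(\rho)=\sum_k\mathfrak q(\rho;\partial_k\rho)$. Let $B$ be a Brownian motion independent of $\Theta$, with semigroup $\mathsf P_u$. If $\rho$ is bounded, Lipschitz and uniformly positive definite, It\^o's formula and joint convexity give
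\[
\Ent\rho(G)=\frac12\int_0^1\E\,\mathfrak J(\mathsf P_{1-u}\rho)(B_u)\,du\le\frac12\E\,\mathfrak J(\rho)(G).
\]
For smooth $\rho$ and a $\sqrt v$-Lipschitz map $\Psi$, the chain rule gives $\mathfrak J(\rho\circ\Psi)\le v\,\mathfrak J(\rho)\circ\Psi$ almost everywhere. So by (F2), every $v$-regular $Z$ satisfies
\begin{equation}\label{eq:lsi}
\Ent\rho(Z)\le\tfrac v2\,\E\,\mathfrak J(\rho)(Z).
\end{equation}

Put $\tau=(1-t)/t$ and realise $Y$ as $\Theta+B_\tau$. The bounded martingale $(\mathsf P_{\tau-u}\sigma)(\Theta+B_u)$ runs from $\E[\sigma\mid\Theta]$ to $\sigma$. Let $\mathcal E(u)$ be its entropy at time $u$, which is continuous on $[0,\tau]$. Since $\Theta+B_u$ is $(2+u)$-regular, It\^o's formula and \eqref{eq:lsi} give, for $u<\tau$,
\[
\mathcal E'(u)=\tfrac12\E\,\mathfrak J(\mathsf P_{\tau-u}\sigma)(\Theta+B_u)\ge\frac{\mathcal E(u)}{2+u}.
\]
Thus $\mathcal E(0)\le2\mathcal E(\tau)/(2+\tau)\le2t\,\mathcal E(\tau)$, which is \eqref{eq:sdpi}.

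Now let $A$ be the event in the statement, and assume $\PP(A)>0$. Let $z(Y)$ be a measurable unit eigenvector for the largest eigenvalue of $\E[S\mid Y]$. Put
\[
\sigma=1_Azz^\top/\PP(A),\qquad\rho=\E[\sigma\mid\Theta],\qquad\bar\sigma=\E\sigma .
\]
Then $\tr\bar\sigma=1$, so $\Ent\sigma\le\log(m/\PP(A))$. Moreover,
\[
x:=\E\tr(\rho S)=\E\tr(\sigma\,\E[S\mid Y])\ge\alpha,\qquad y:=\E\tr(\bar\sigma S)\le\delta .
\]
The relative entropy $\tr\rho(\log\rho-\log\bar\sigma)$ does not increase under the measurement $(S,I-S)$ \citep{Lindblad}. Apply this for each value of $\Theta$, and then average using the log-sum inequality:
\[
\Ent\rho\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac{x}{ey}\ge\alpha\log\frac{\alpha}{e\delta}.
\]
With \eqref{eq:sdpi} this gives $\alpha\log(\alpha/(e\delta))\le2t\log(m/\PP(A))$, as claimed.
\end{proof}

\subsection*{A comparison independent of the ambient dimension}

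\begin{lemma}\label{lem:compare}
There is a universal $\delta_0\in(0,1)$ with the following property. Let $K$ be a symmetric convex body with $\gamma(K)\ge e^{-n}$, where $n\ge1$, and let $X$ have law $\gamma$ conditioned on $K$. If $\Cov X\succeq(1-\delta)I$ for some $0<\delta\le\delta_0$, then every seminorm $q$ satisfies
\[
\E\,q(G)\lesssim\Big(1+\frac{\log n}{\log(1/\delta)}\Big)^{1/2}\E\,q(X).
\]
\end{lemma}

\begin{proof}
Set
\[
b=2^{-11},\qquad\delta_0=\Big(\frac{b^4}{2e}\Big)^2,\qquad p=4+\frac{2\log n}{\log(1/\delta)},\qquad t=\frac{b^2}{2p}.
\]

\emph{Step 1: localisation.} Let $\theta_s=sX+\widetilde B_s$, where $\widetilde B$ is an independent Brownian motion, and let $\calF_s$ be the filtration of $\theta$. Given $\calF_s$, the vector $X$ has density proportional to $1_K(x)e^{\langle\theta_s,x\rangle-(1+s)|x|^2/2}$. Denote its mean and covariance by $m_s$ and $\Sigma_s$. The following facts are standard \citep{Eldan,EM}. The process $\theta$ is Markov, $dm_s=\Sigma_s\,dB_s$ for an $\calF_s$-Brownian motion $B$, and $\Sigma_s+\int_0^s\Sigma_r^2\,dr$ is a martingale.

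Put $\Gamma_s=I-(1+s)\Sigma_s$. By (F2), $0\preceq\Gamma_s\preceq I$. The drift of $\Gamma_s$ is $-\Sigma_s\Gamma_s\preceq0$, and the drift of $(1+s)\Gamma_s$ is $\Gamma_s^2\succeq0$. Hence
\begin{equation}\label{eq:drift}
\E\Gamma_1\preceq\Gamma_0\preceq\delta I,\qquad\Gamma_s\preceq2\,\E[\Gamma_1\mid\calF_s]\quad(s\le1).
\end{equation}
Compare the joint law of $(X,\theta_1)$ with the one obtained when $X\sim\gamma$. The chain rule for the KL divergence, and the fact that Gaussians maximise entropy, give
\[
n\ge\E\,KL\big(\operatorname{law}(X\mid\theta_1),\calN(\theta_1/2,I/2)\big)\ge\tfrac12\E\tr\big(-\Gamma_1-\log(I-\Gamma_1)\big)\ge\tfrac14\E\tr\Gamma_1^2 .
\]
So $\Omega=\E\Gamma_1^2$ satisfies $\Omega\preceq\delta I$ and $\tr\Omega\le4n$.

\emph{Step 2: blocks of controlled dimension.} For $j\ge0$, let $P_j$ be the spectral projection of $\Omega$ for the interval $(\delta4^{-j-1},\delta4^{-j}]$. Its rank is at most $16n4^j/\delta$. Let $S_j\preceq P_j$ be the spectral projection of $P_j\Gamma_1^2P_j$ for eigenvalues above $\epsilon_j=b^22^{-j-1}$. It is a function of $\theta_1$, and
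\[
\E S_j\preceq P_j\Omega P_j/\epsilon_j\preceq2^{1-j}\delta b^{-2}P_j .
\]
Almost surely $\Gamma_1$ vanishes on $\ker\Omega$. So for every unit vector $z$,
\[
|\Gamma_1z|\le\Big|\sum_jS_jz\Big|+\sum_j|\Gamma_1(P_j-S_j)z|\le\Big(\sum_jz^\top S_jz\Big)^{1/2}+\sum_j\sqrt{\epsilon_j}\,|P_jz| .
\]
The last sum is at most $b$ by Cauchy--Schwarz. Taking conditional expectations,
\begin{equation}\label{eq:block}
\|\E[\Gamma_1\mid\calF_t]\|\le b+\max_j\|\E[S_j\mid\theta_t]\|^{1/2}.
\end{equation}

\emph{Step 3: no direction is revealed by time $t$.} The vector $\theta_1$ is $2$-regular. The difference $\theta_t/t-\theta_1=\widetilde B_t/t-\widetilde B_1$ is independent of $\theta_1$ and has law $\calN(0,\frac{1-t}{t}I)$. Apply Lemma~\ref{lem:matrix} on the range of each $P_j$, with $\alpha=b^2$. Since $2e\delta/b^4\le\sqrt\delta$ and $\delta^{p/2}=\delta^2/n$,
\[
\PP\Big(\max_j\|\E[S_j\mid\theta_t]\|>b^2\Big)\le\sum_{j\ge0}\frac{16n4^j}{\delta}\big(2^{-j}\sqrt\delta\big)^p\le22\delta\le b .
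\]
By \eqref{eq:block}, $\E\|\E[\Gamma_1\mid\calF_t]\|\le3b$. Let $\tau=\inf\{s:\|\Gamma_s\|\ge1/4\}$. Then \eqref{eq:drift} and Doob's inequality give
\[
\PP(\tau\le t)\le\PP\Big(\sup_{s\le t}\|\E[\Gamma_1\mid\calF_s]\|\ge\tfrac18\Big)\le24b\le\tfrac1{64}.
\]

\emph{Step 4: comparison.} Put $G_s=\int_0^s(1+r)^{-1}dB_r$ and $Z_s=\int_0^s\Gamma_r\,dG_r$. Then $m_t=G_t-Z_t$ and $G_t\sim\calN(0,\frac t{1+t}I)$.

We use a martingale comparison as in \citet{EldanLehec}. Let $U_s$ be adapted and symmetric with $\|U_s\|\le\lambda$, and let $G'$ be an independent copy of the process $G$. By L\'evy's theorem, both of
\[
\int_0^tU_s\,dG_s\pm\int_0^t(\lambda^2I-U_s^2)^{1/2}dG_s'
\]
have the law of $\lambda G_t$. Averaging shows that $\E\Phi(\int_0^tU\,dG)\le\E\Phi(\lambda G_t)$ for convex $\Phi$. Apply this to $Z_{t\wedge\tau}$ with $\lambda=1/4$, and to $Z_t$ with $\lambda=1$. With (F1), we obtain
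\[
\E\,q(Z_t)\le\E\,q(Z_{t\wedge\tau})+\big(\E\,q(Z_t)^2\big)^{1/2}\PP(\tau\le t)^{1/2}\le\tfrac12\E\,q(G_t).
\]
Hence $\E q(G_t)\le2\E q(m_t)\le2\E q(X)$. This gives $\E q(G)\le3t^{-1/2}\E q(X)$, which is the claim.
\end{proof}

\subsection*{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
The weight $w(\cdot/2)$ satisfies $\Delta(w(\cdot/2))\le n$ and vanishes where $q>2$. By Lemma~\ref{lem:section}, there are a number $n_1$ with $1\le n_1\lesssim n$ and a subspace $V_1$ such that
\[
\codim V_1\le n_1,\qquad\gamma_{V_1}(V_1\cap\{q\le2\})>e^{-n_1}.
\]
Intersecting with a large Euclidean ball gives a symmetric convex body $K\subset V_1$ on which $q\le2$, with $\gamma_{V_1}(K)\ge e^{-n_1}$.

Put $\delta=\delta_0n_1^{-a/2}$ and $\eta=\delta^2/16$. Choose $V\subset V_1$ to maximise
\[
\log\gamma_V(K\cap V)-\eta(\dim V_1-\dim V).
\]
Comparison with $V_1$ gives $\gamma_V(K\cap V)\ge e^{-n_1}$ and $\codim V\le n_1+n_1/\eta\lesssim n^{1+a}$. We may assume $V\ne\{0\}$.

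Let $X$ have law $\gamma_V$ conditioned on $K$, and let $u\in V$ be a unit vector. The density $\varphi$ of $\langle X,u\rangle$ with respect to the standard Gaussian measure $\gamma_1$ on $\R$ is even and log-concave. By maximality of $V$,
\[
\varphi\le\varphi(0)=\frac{\gamma_{V\cap u^\perp}(K\cap V\cap u^\perp)}{\gamma_V(K\cap V)}\le e^\eta .
\]
The Cauchy--Schwarz inequality now gives
\[
1-\Var\langle X,u\rangle\le\int x^2(e^\eta-\varphi)\,d\gamma_1\le\sqrt{3e^\eta(e^\eta-1)}\le4\sqrt\eta=\delta .
\]
So Lemma~\ref{lem:compare} applies in $V$. Since $\log n_1/\log(1/\delta)\le2/a$ and $q(X)\le2$, it gives $\E\,q(P_VG)\lesssim a^{-1/2}$.
\end{proof}

\end{document}
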